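# Efficiency of Structured Perfect Bayesian Equilibrium in Infinite Horizon Dynamic Games with Private Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a structured perfect Bayesian equilibrium (SPBE), actions depend in a stationary way on the common belief and on current private types only. Such strategies are optimal in teams. This paper asks what they lose in games. We consider finite games with observed actions, private values, and conditionally independent Markov types with positive transition probabilities, as the discount factor tends to one.

The first result is an approximate folk theorem in exact, pure SPBE. It holds for almost every action-dependent kernel of a single agent, and covers payoffs above the pure stationary minmax up to an explicit margin. The margin is small when that agent's types mix well and are either finely distributed or nearly irrelevant to its reward.

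The second result is an exact dichotomy for weakly persistent types. It applies to nondegenerate games in which a pooling stage equilibrium can serve as a threat and fixed action profiles can serve as rewards. If the team-optimal rule pools two types of some agent, or if no type wishes to imitate another, then for almost every kernel SPBE approach the team optimum. Otherwise every SPBE stays a fixed distance below it, although unrestricted equilibria approach it.

## I. Introduction

In a decentralized team with private Markov types and public actions, the common belief about current types is a sufficient statistic for the public history [3]. Sinha and Anastasopoulos [1] carried this structure over to infinite horizon games. They showed that a bounded solution of a single fixed-point equation generates a perfect Bayesian equilibrium (PBE), which they called structured. Solving the equation numerically for a public goods game, they found payoffs close to those of full coordination.

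This raises the question of whether the common belief is enough to sustain efficient play among selfish agents. Vasal, Sinha and Anastasopoulos [2] showed that belief-based strategies can reproduce any feasible payoff. They noted that their argument does not preserve incentives, and posed the relationship between structured and general equilibria as an open problem.

Work on belief-based equilibria has mostly concerned existence. Nayyar et al. [4] proved existence for a finite horizon when beliefs do not depend on strategies. Ouyang et al. [5] allowed signaling and proved existence in a special class. Tang et al. [6] give a finite horizon game with no such equilibrium, and ask which strategy-dependent compressions of information preserve equilibria.

Efficiency has been studied for strategies with unrestricted memory. Fudenberg, Levine and Maskin [8] treat types that are independent over time. Escobar and Toikka [9] and Hörner, Takahashi and Vieille [10] treat Markov types when agents exchange messages. Escobar and Llanes [11] dispense with messages when one side is informed. These equilibria keep track of past behavior through promised payoffs or statistical tests. An SPBE has no such variable, so whatever it remembers must be stored in the belief.

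### Contributions

We use the model of [1], restricted to private values and positive transition probabilities. The belief has two tasks in this model: it carries information about types, and it is the agents' only memory. The tasks conflict, because an action that identifies an agent's type erases the earlier history from the belief about that agent. We prove two results on this conflict.

1. **Arbitrary persistence (Theorem 7).** We describe a convex set $\mathcal K$ that contains all limit Nash payoffs, and all Pareto efficient team payoffs, that lie above the pure stationary minmax. For almost every action-dependent kernel of one agent, every point at depth more than an explicit number $\Lambda$ in $\mathcal K$ is a limit of pure SPBE payoffs. In particular, exact SPBE exist for patient agents whenever there is such a point. A variant covers almost all action-independent kernels, under a different off-path belief rule.

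2. **Weak persistence (Theorem 9).** Under conditions (A1)–(A3) of Section V, we determine for almost every kernel exactly when SPBE approach the team optimum. They fail to do so if and only if the optimal rule reveals every agent's type and some type would like to imitate another. The failure holds on an open set of kernels and covers mixed strategies.

Several tools are borrowed. Continuation payoffs move inside a ball as in [8], and punishers are rewarded as in [7]. Ignoring the types of agents with nonpositive weight follows [10], and deviations that simulate a type process appear in [16]. The transfers are expected externality payments in the manner of Athey and Segal [12] and Csóka [13]. Coding a history into a continuous variable is familiar from bounded-memory repeated games [15]. The additional work here is to keep the belief from being erased while incentives hold exactly, and to show that erasure has a cost.

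Section II gives the model. Section III builds finite horizon plans in which a designated agent never reveals its type, and Section IV assembles them into SPBE. Section V proves the dichotomy. Section VI applies it to the public goods rewards of [1].

## II. Model for the Dynamic Game

There are $N\ge2$ agents. Agent $i$ has a finite type set $\mathcal X^i$ and a finite action set $\mathcal A^i$. In period $t$ it privately observes $x_t^i$ and chooses $a_t^i$. The profile $a_t\in\mathcal A$ is then made public. Initial types are independent with laws $Q_0^i$. Given the past, the next types are independent with laws $Q^i(\cdot\mid x_t^i,a_t)$. We write $Q_a^i$ for the transition matrix under $a$. There are no messages, no money and no public randomization.

We assume throughout:

- **Private values.** Agent $i$'s reward is $R^i(x^i,a)$. Except in Section VI, rewards are scaled to lie in $[0,1]$.
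- **Positivity.** All entries of $Q_0^i$ and $Q^i$ are positive.

Agent $i$'s payoff is $(1-\delta)\mathbb E\sum_t\delta^{t-1}R^i(x_t^i,a_t)$. A *value* is a continuation payoff without the factor $1-\delta$.

Under any strategy profile, the probability of a history of types and actions is a product of one factor per agent. Hence, given the public history $h$, private histories are independent, and the conditional law of agent $j$'s private history depends only on $j$'s strategy. We call this fact *conditional independence*.

A *prescription* is a map $\gamma^i:\mathcal X^i\to\Delta(\mathcal A^i)$. After the profile $a$, the belief $\pi^i$ about agent $i$ becomes

$$
\Gamma_d(\pi^i)\,Q_a^i,\qquad \Gamma_d(\pi)(x)=\frac{d(x)\pi(x)}{\sum_y d(y)\pi(y)},\tag{1}
$$

where $d=\gamma^i(a^i\mid\cdot)$ is the *likelihood* of its action. If this vector is zero, a fixed positive vector $\ell^i$ is used instead. The rule of [1] is $\ell^i\equiv1$, and we use it except in Theorem 7(b).

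Suppose prescriptions $\gamma_h$ are given at all public histories. They determine beliefs $\pi_h$ and action distributions $p_h$. By conditional independence and the one-shot deviation principle, they form a PBE if and only if their values satisfy

$$
U^i(h,x)=\max_{a^i}\sum_{a^{-i}}p_h^{-i}(a^{-i})\Big[R^i(x,a)+\delta\sum_{x'}Q^i(x'\mid x,a)\,U^i(ha,x')\Big],\tag{2}
$$

with every prescribed action attaining the maximum. The PBE is an **SPBE** if $\gamma_h=\theta[\pi_h]$ for a single map $\theta$. Then $U^i(h,x)=V^i(\pi_h,x)$, and (2) is the fixed-point equation of [1]. It holds at every belief reachable from the prior, on or off the equilibrium path. We make no claim about unreachable beliefs.

Let $\eta$ be the smallest entry of any kernel, and $q^i$ the largest entry of $Q^i$. Let $1-\alpha^i<1$ be the largest total variation distance between two rows of the same matrix $Q_a^i$. With $\operatorname{sp}f=\max f-\min f$, put

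$$
D^i=\max_a\operatorname{sp}R^i(\cdot,a)\,/\,\alpha^i .
$$

Applying $Q_a^i$ multiplies spans by at most $1-\alpha^i$. So the Bellman operator in (2) preserves the bound $\operatorname{sp}\le D^i$, and in every PBE

$$
\operatorname{sp}U^i(h,\cdot)\le D^i.\tag{3}
$$

When the others repeat a fixed $a^{-i}$, agent $i$ faces a Markov decision process. The *pure stationary minmax* $m^i$ is the minimum over $a^{-i}$ of its optimal average reward. This is the threat level used in [9].

## III. Finite Horizon

### A. Team Problem

Strategies in this section may use private randomization.

**Lemma 1.** *Let $\pi,\pi'$ be product priors. For any finite horizon and any strategy profile under $\pi'$, there is a profile under $\pi$ with the same law of actions, in which each agent's expected total reward differs by at most $D^i\|\pi^i-\pi'^i\|_{TV}$.*

*Proof.* Agent $i$ generates a fictitious type process $y_t^i$ with prior $\pi'^i$ and kernel $Q^i$, maximally coupled with its true type at each step. It applies the given strategy to $y^i$. The fictitious types and the actions then have the original law, and
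$$\mathbb P(x_t^i\ne y_t^i)\le(1-\alpha^i)^{t-1}\|\pi^i-\pi'^i\|_{TV}.$$
Summing over $t$ gives the bound. ∎

Call an agent *blind* if its action is a function of the public history. For a unit vector $n\in\mathbb R^N$ and a set $G$ of agents, let $g_T^G(n,\pi)$ be the maximum of $\mathbb E\sum_{t\le T}n\cdot R_t$ when the agents in $G$ are blind.

By conditional independence, $\max_\pi g_T^G$ is subadditive in $T$ and $\min_\pi g_T^G$ is superadditive. By Lemma 1 they differ by at most $\bar D=\sum_iD^i$. Thus there is a number $k^G(n)$ with

$$
|g_T^G(n,\pi)-Tk^G(n)|\le\bar D\quad\text{for all }T,\pi.\tag{4}
$$

In particular, $k^\emptyset$ is the support function of the limit set $\mathcal F$ of feasible payoffs. Let $k(n)=k^G(n)$ for $G=\{j:n_j\le0\}$, and define

$$
\mathcal E=\{v:n\cdot v\le k(n)\text{ for all unit }n\},\qquad \mathcal K=\mathcal E\cap\{v:v\ge m\}.
$$

Say that agent $j$ *garbles* if it applies its strategy to a fictitious type process, generated with its own prior and kernel but without reference to its true type. Garbling changes neither the law of actions nor the others' payoffs. The resulting payoff of $j$ does not depend on who else garbles. A garbled strategy is a mixture of blind ones.

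**Lemma 2.** *The set $\mathcal E$ contains every limit of Nash equilibrium payoffs as $\delta\to1$, and every Pareto efficient point of $\mathcal F$.*

*Proof.* Fix $n$ and $G=\{j:n_j\le0\}$. Let $u$ be a Nash payoff, and let $\tilde u^j$ be $j$'s payoff from garbling. Then $\tilde u^j\le u^j$. By (4) and Abel summation,
$$n\cdot u\le n\cdot(\tilde u^G,u^{-G})\le k(n)+(1-\delta)\bar D.$$

If $u$ is efficient in $\mathcal F$, write it as a limit of convex combinations of $T$-period average payoffs. Along a subsequence the corresponding garbled payoffs converge to some $\tilde u$. Since $(\tilde u^j,u^{-j})\in\mathcal F$, efficiency gives $\tilde u^j\le u^j$. Again $n\cdot u\le n\cdot(\tilde u^G,u^{-G})\le k(n)$. ∎

### B. Finite Horizon Result

Fix a set $S$ of agents, called *recorders*, each with at least two types. Put

$$
\Lambda=2N\sum_{i\in S}|\mathcal A^i|\,q^iD^i.\tag{5}
$$

Fix a profile $a^\circ$, and let $\pi^{\circ i}$ be the stationary distribution of $Q^i_{a^\circ}$. A *block* starts from the prior $\pi^\circ$ and has $H=T+L$ periods, where $L=\lceil\sqrt T\rceil$. The last $L$ periods are *rest periods*, in which $a^\circ$ is played.

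A *plan* gives pure prescriptions at the histories of the block that it reaches. Agent $i$'s *menu* $B_h^i$ is the set of actions prescribed to some type at $h$. All beliefs about $i$ in a block have entries in $[\eta,q^i]$, so every sequence of menu actions is reached. Let $Y^i$ be agent $i$'s undiscounted total reward in the block.

**Lemma 3.** *Suppose $\mathcal E$ contains the ball of radius $\Lambda+3\varepsilon$ around $v$, where $\varepsilon>0$. There are $c,\mu>0$ such that, for all large $T$ and all unit $n$, some plan and some vector $\tau$ of transfers, depending on the actions in the block, satisfy:*

- **(P1)** *$\mathbb E\tau=0$, and on every path $\|\tau\|\le cH^2$ and $n\cdot(\mathbb EY-\tau)\ge H(n\cdot v+2\varepsilon)$.*
- **(P2)** *A one-shot switch to another menu action lowers the deviator's conditional expectation of $Y^i+\tau^i$ by at least $\mu$.*
- **(P3)** *No action is prescribed to exactly one type of a recorder.*

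*Proof.* Choose $\chi,\kappa>0$ and prices $\varphi^i>0$, with $\varphi^i>2q^iD^i$ for $i\in S$. Put $\bar c=2\kappa N+\sum_i\varphi^i|\mathcal A^i|$. By (5) we can arrange $N\chi+N\bar c<\Lambda+\varepsilon/2$. Let $I=\{i:n_i>\chi\}$.

A coordinator chooses, at each public history, a nonempty set $B_h^i$ of allowed actions and a forecast $f_h^i\in\Delta(\mathcal A^i)$ for each agent. The set must be a singleton for $i\notin I$, and $\{a^{\circ i}\}$ in rest periods. The coordinator also chooses strategies that respect these sets. It maximizes $\mathbb E[n\cdot Y-C]$, where

$$
C=\sum_{t\le H}\sum_i\Big[\kappa\,\|\mathbf e(a_t^i)-f_{h_t}^i\|^2+\varphi^i\big(|B_{h_t}^i|-1\big)\Big]\in[0,H\bar c],
$$

and $\mathbf e(b)$ is the unit vector of action $b$. The first term is the Brier score [14] and will make incentives strict. The second will remove revealing actions.

The maximum $J$ is attained. Given the others' strategies, each agent faces a decision process with state $(h,x^i)$. Replacing the strategies one at a time, we may therefore take them to be pure prescriptions. At a reached history every allowed action is used, since deleting an unused action saves its price. Thus the $B_h^i$ are the menus of a plan. Optimality of the forecasts gives $f_h^i=p_h^i$.

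*Part 1: no revealing actions.* Suppose that at a reached history $h$, recorder $i$ plays $b$ only with type $x$. Let $\pi=\pi_h^i$ and $p=\pi(x)$, and let $\tilde\pi$ be $\pi$ conditioned on the other types.

Regard the continuation problem from $h$ as a function of the belief about $i$. Let $J_h(\cdot)$ be its optimal value and $G_h(\cdot)$ the value of the chosen continuation. Then $G_h$ is affine and $G_h(\pi)=J_h(\pi)$. By Lemma 1, $J_h$ is $D^i$-Lipschitz in total variation. Under $\tilde\pi$ the action $b$ can be deleted, so $G_h(\tilde\pi)\le J_h(\tilde\pi)-\varphi^i$. Writing $\mathbf e(x)$ for the point mass at $x$,

$$
J_h(\pi)=p\,G_h(\mathbf e(x))+(1-p)G_h(\tilde\pi)\le J_h(\pi)+(1-p)(2pD^i-\varphi^i).
$$

This is impossible, since $p\le q^i<1$. So (P3) holds.

*Part 2: strictness.* Switch type $x$ of agent $i$ to another menu action at $h$, leaving all else fixed. Let $\Delta$ be the loss in the coordinator's objective, conditional on $(h,x)$. The unconditional loss is $\mathbb P(h)\pi_h^i(x)\Delta$. The switch moves mass $\pi_h^i(x)$ between two actions, so re-optimizing the forecast at $h$ gains $2\kappa\,\mathbb P(h)\pi_h^i(x)^2$. Optimality gives

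$$
\Delta\ge2\kappa\eta=:\mu.\tag{6}
$$

*Part 3: transfers.* Let $y^j(h)=\mathbb E[Y^j\mid h]$. For $i\in I$ and $j\ne i$, put

$$
Z^{ij}=\sum_{t\le H}\Big[\sum_{a^{-i}}p_{h_t}^{-i}(a^{-i})\,y^j\big(h_t(a_t^i,a^{-i})\big)-y^j(h_t)\Big].
$$

Define

$$
\tau^i=\frac{1}{n_i}\Big[\sum_{j\ne i}n_jZ^{ij}-C+\mathbb EC\Big]-\sum_{j\in I\setminus\{i\}}Z^{ji},
$$

where the first term is omitted for $i\notin I$. Then $\mathbb E\tau=0$ and $\|\tau\|\le cH^2$.

Suppose $i\in I$ deviates within its menus. By conditional independence, the future terms of $Z^{ji}$ still have mean zero. The future terms of $Z^{ij}$ telescope in expectation to that of $Y^j-y^j(h)$. So the agent's loss in $Y^i+\tau^i$ is $\Delta/n_i\ge\mu$. Agents outside $I$ have singleton menus. This proves (P2).

The $Z$ terms cancel in $n\cdot\tau$, which equals $|I|(\mathbb EC-C)\le N\mathbb EC$. Hence

$$
n\cdot(\mathbb EY-\tau)\ge J-(N-1)H\bar c.
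$$

To bound $J$, take an optimal $T$-period profile in which the agents with $n_j\le0$ are blind. Let those with $0<n_j\le\chi$ garble, and select the best blind realization. By (4),
$$J\ge Tk(n)-\bar D-N\chi T-NL-H\bar c.$$
Since $k(n)\ge n\cdot v+\Lambda+3\varepsilon$, (P1) follows for large $T$, uniformly in $n$. ∎

## IV. SPBE in Infinite Horizon

### A. What the Belief Records

Fix one agent with at least two types, and fix its prior. Index its transition matrices by labels $c$. For action-dependent kernels the label is the action profile. For action-independent kernels there is a single label. "Almost every" refers to Lebesgue measure on the corresponding family of kernels.

By (1), a history acts on the belief through a *word* of letters $(d,c)$, one per period. We identify proportional likelihoods and consider only rational ones. A letter is *revealing* if $d$ has exactly one nonzero entry. The *record* of a history is the part of its word that starts at the last revealing letter, or the whole word if there is none. The belief depends only on the record.

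**Lemma 4.** *For almost every kernel, different records give different beliefs.*

*Proof.* There are countably many pairs of records, and each belief is a rational function of the kernel. It suffices to find, for a given pair, one positive kernel that separates them. Let $\mathcal D$ be the finite set of likelihoods in the pair.

Write $\rho_0$ for the prior. Choose interior distributions $\rho_c$, distinct from each other and from $\rho_0$. For a generic choice, the points $\Gamma_d(\rho_c)$, with $d\in\mathcal D$ and $c$ a label or $0$, are all distinct, except that a revealing $d$ gives the same point for every $c$. Choose a function $u$ on types that has distinct values and whose expectations separate these points. Put $f_d(\pi)=\sum_x\Gamma_d(\pi)(x)u(x)$.

If $d$ is not revealing, $u$ is nonconstant on its support, so $f_d$ has nonzero differential at every interior point of the simplex. Choose a vector $\psi$ with zero sum on which the differentials at the points $\rho_c$ are all nonzero. For small $t>0$ set

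$$
Q_c(\cdot\mid x)=\rho_c+t\,u(x)\psi .
$$

The letter $(d,c)$ sends $\pi$ to $\rho_c+tf_d(\pi)\psi$. This point lies on the segment $I_c=\{\rho_c+ty\psi:|y|\le\|u\|_\infty\}$. Put $I_0=\{\rho_0\}$. For small $t$:

- the sets $I_c$ are disjoint;
- the images of their union under different $f_d$ are disjoint;
- $f_d$ is injective on their union when $d$ is not revealing.

So the belief tells whether the record is empty, and otherwise determines its last letter. If that letter is not revealing, the belief also determines the previous belief. Working backward recovers the record. ∎

### B. Construction

Suppose $\mathcal K$ contains the ball of radius $\Lambda+3\varepsilon$ around $v$. Let $\mathcal W$ be the closed ball of radius $\varepsilon$ around $v$. Put

$$
T=\lceil(1-\delta)^{-1/4}\rceil,\qquad M=\lceil(1-\delta)^{-1/2}\rceil.
$$

Fix a plan and transfers from Lemma 3 for each $n$. Play has two modes.

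**Cooperative mode.** This mode starts with a *promise* $w\in\mathcal W$ and $L$ rest periods, and then proceeds in blocks. A block uses the plan for $n=(w-v)/\|w-v\|$, or for a fixed $n$ if $w=v$. Let $u=\mathbb E\sum_{t\le H}\delta^{t-1}R_t$ under that plan and the prior $\pi^\circ$. At the end of the block the promise becomes

$$
w'=\delta^{-H}\big[w-(1-\delta)(u-\tau)\big].\tag{7}
$$

**Penalty mode for $i$.** Fix a profile $\underline a_i$ whose components other than $i$ attain $m^i$. Each $j\ne i$ has the menu $\{\underline a_i^j\}$, while $i$ may play anything. A counter starts at $0$. It increases by one when $i$ plays $\underline a_i^i$. Any other action of $i$ is a *restart* and returns it to $0$. When the counter reaches $M$, the cooperative mode starts with the promise $v-\varepsilon\mathbf e_i$.

Agent $i$ follows a pure optimal policy in this mode, with a fixed tie-breaking rule, given its value from conforming afterward. Cooperative prescriptions depend only on past actions, so this policy is well defined. It depends only on the counter, on $\pi^{-i}$ and on $x^i$.

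In either mode, if some agents leave their menus, the penalty mode for the one of lowest index starts. The game begins in the cooperative mode with $w=v$. The *state* consists of the mode together with its promise and current block history, or its counter. The next state is a function of the state and the action profile.

**Lemma 5.** *For $\delta$ close to $1$, these strategies form a PBE. Its payoff tends to $v$ as $\delta\to1$.*

*Proof. Part 1: promises stay in $\mathcal W$.* By (7),

$$
w'-w=(1-\delta)(Hw-\mathbb EY+\tau)+O\big((1-\delta)^2H^3\big).
$$

The step has length $O((1-\delta)H^2)=o(1)$, which settles the case $\|w-v\|\le\varepsilon/2$. Otherwise (P1) gives

$$
\|w'-v\|^2\le\|w-v\|^2-\varepsilon^2(1-\delta)H+O\big((1-\delta)^2H^4\big).
$$

Since $(1-\delta)H^3\to0$, we get $w'\in\mathcal W$.

*Part 2: deviations within menus.* Consider an auxiliary game in which types are redrawn from $\pi^\circ$ at the start of every block. There, (7) and $\mathbb E\tau=0$ show that the conforming value just before a redraw is exactly $w/(1-\delta)$. An agent's value inside a block, discounted to the start of the block, is therefore a constant plus the expectation of $Y^i+\tau^i$, up to $O((1-\delta)H^2)$.

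Let $\beta=N\max_i(1-\alpha^i)^L$. This tends to zero faster than any power of $1-\delta$. In the true game, whatever the types are before $L$ rest periods, their law afterward is within $\beta$ of $\pi^\circ$. We can thus couple the two games so that they separate with probability at most $\beta$ at each block start. Given the types at a non-rest period, or at the first of $L$ rest periods, values in the two games differ by at most $\beta/(1-\delta)^2$.

At a block start, the ratio of the true belief about each agent to $\pi^{\circ i}$ lies in $[1-\beta/\eta,1+\beta/\eta]$. By Bayes' rule, the ratio of true to auxiliary beliefs is $1+O(\beta)$ throughout the block. All these errors are $o(1)$, uniformly. By (P2), a switch within a menu is unprofitable.

The same comparison gives two bounds. On entry to the cooperative mode with promise $w$, agent $i$'s value is within $L+1$ of $w^i/(1-\delta)$ for all types. This proves the claim about the payoff. Also, from any point of that mode, a full run of $L$ rest periods is completed within $2H$ periods. So the conforming value is always at least

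$$
\frac{v^i-\varepsilon}{1-\delta}-2H-1.\tag{8}
$$

*Part 3: penalties.* The decision process of $i$ against $\underline a_i^{-i}$ has positive transitions. Its optimality equation therefore has a solution [17, Ch. 8]: there is $\psi$ with $\psi+m^i=\max_{a^i}[R^i(\cdot,a)+Q_a^i\psi]$. By optional stopping and Abel summation, the expected discounted sum of $R_t^i-m^i$ up to any stopping time is at most $\operatorname{sp}\psi$.

Let $\Theta$ be the expected discounted number of periods remaining in $i$'s penalty mode. Put $g=v^i-\varepsilon-m^i>0$. Agent $i$'s value is at most

$$
\frac{v^i-\varepsilon}{1-\delta}-g\Theta+O(L).\tag{9}
$$

By never restarting, it can obtain at least

$$
\frac{v^i-\varepsilon}{1-\delta}-M-L-1.\tag{10}
$$

Hence $\Theta=O(M)$ under its optimal policy, from every state and type. At counter $0$ we also have $\Theta\ge M/2$.

Since $M/H\to\infty$, (8) and (9) show that leaving a menu in the cooperative mode is unprofitable. In $i$'s penalty mode, an agent $j\ne i$ gets at least $v^j/(1-\delta)-O(M)$ by conforming. By (9) it gets at most $(v^j-\varepsilon)/(1-\delta)+O(L)$ by deviating, which is less. Agent $i$ acts optimally by construction. So (2) holds everywhere. ∎

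A recorder who is being penalized may reveal its type. The next lemma shows that this happens only when the past is no longer needed.

**Lemma 6.** *For $\delta$ close to $1$, at every state of a recorder's own penalty mode, at least two of its types play $\underline a_i^i$.*

*Proof.* We may assume $|\mathcal A^i|\ge2$. Replace the value at exit by its counterpart in the auxiliary game. This changes all values by $o(1)$. The new exit value depends only on $x^i$ and has span at most $D^i$.

At counter $l$, let $U_l^+$ be the value of playing $\underline a_i^i$. Let $U^-$ be the value of the best restart, and $U_l=\max(U_l^+,U^-)$. These functions have span at most $D^i$. It suffices to show that $U_l^+-U^->\varepsilon$ for two types.

Suppose this fails at some $l$. Then for some type $x_0$,
$$U_l\le U^-+\varepsilon+2D^i\mathbf 1_{x_0}.$$
The function $\bar U=\max_{l'\le l}U_{l'}$ then satisfies

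$$
\bar U\le\varepsilon+2D^i\mathbf 1_{x_0}+\max_{a^i}\big[R^i(\cdot,a)+\delta Q_a^i\bar U\big],\qquad a^{-i}=\underline a_i^{-i}.
$$

After the first step, $x_0$ has probability at most $q^i$ in each period. Iterating gives

$$
U_0\le\frac{m^i+\varepsilon+2q^iD^i}{1-\delta}+O(1).
$$

This contradicts (10), because $v^i\ge m^i+2q^iD^i+3\varepsilon$. ∎

### C. Equilibrium Result

**Theorem 7.** *Assume private values and positivity, and fix the priors. Consider either of the following cases.*

*(a) There is one recorder $s$. Its action-dependent kernel lies outside the null set of Lemma 4, the other kernels are arbitrary, and $\ell^i\equiv1$.*

*(b) All agents are recorders. Their kernels are action-independent and lie outside the null sets of Lemma 4. Each $\ell^i$ is positive, rational and nonconstant.*

*Let $\Lambda$ be given by (5). If $\mathcal K$ contains a ball of radius greater than $\Lambda$ around $v$, then for all $\delta$ close to $1$ there is a pure SPBE, and these equilibria have payoffs tending to $v$.*

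*Proof.* We show that the PBE of Lemma 5 is structured. Its prescriptions depend only on the state and the belief. So it suffices to show that two histories with the same belief have the same state. By Lemma 4, each recorder has the same record at both histories. By (P3) and Lemma 6, a recorder's letter is revealing only when it restarts its own penalty mode.

*Case (a).* The letters contain the action profiles. If the record has no revealing letter, the two histories are equal. Otherwise, in the period of that letter, both histories are in the penalty mode for $s$, and $s$ restarts. The next state is then determined by the action profile alone. The later action profiles agree, so the final states agree.

*Case (b).* In any period, the state, the belief and the agents' likelihoods determine the next state. Indeed, the likelihood is $\ell^j$ exactly when $j$'s action is prescribed to no type. Such an action leaves the menu or, for a penalized agent, is a restart by Lemma 6. Any other likelihood is an indicator that identifies the action.

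If no record has a revealing letter, induction from the first period gives the claim. Otherwise take the most recent revealing letter in any record, say that of agent $i$. All records extend back at least to that period. In it $i$ restarts, and the others' likelihoods show who left a menu. So the next state is the same for both histories. The next belief is also the same, because it is determined by initial parts of the records. Induction from that period finishes the proof. ∎

*Remark.* Suppose $\mathcal K$ contains a ball of radius $\rho>\Lambda$. Since $\mathcal K\subset[0,1]^N$ is convex, each of its points is within $\sqrt N\Lambda/\rho$ of a limit of SPBE payoffs. By Lemma 2, this applies to every limit Nash payoff and every efficient team payoff above $m$. In case (a), $\Lambda=2N|\mathcal A^s|q^sD^s$. It tends to zero as $q^s\to0$ with $\alpha^s$ bounded below, and it equals zero if $s$'s type does not enter its reward.

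## V. Weakly Persistent Types

Theorem 7 leaves open whether a loss is ever necessary. We now decide this for types that are nearly independent over time. In this section kernels may depend on actions, and every agent has at least two types.

### A. Static Problem

Fix full-support distributions $\nu^i$. The game is *$\zeta$-close* if $Q_0^i$ and all rows of $Q^i$ are within $\zeta$ of $\nu^i$ in total variation, for every $i$.

For a profile $\gamma$ of prescriptions, let $r(\gamma)$ be the one-period payoff under $\nu$. Let $\bar r(\gamma)=r(\gamma)+O(\zeta)$ be the long-run average payoff from repeating it. We regard action profiles as constant prescriptions.

Fix a unit vector $\lambda$ of positive weights. Let $\gamma^*$ maximize $\lambda\cdot r$ over pure prescriptions, and put $v^*=r(\gamma^*)$ and $B^i=\gamma^{*i}(\mathcal X^i)$. Let $\bar R^i(x,b)$ be the expected reward of type $x$ from action $b$ when the others follow $\gamma^*$ under $\nu$. We assume:

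- **(A1) No ties.** The maximizer $\gamma^*$ is unique, and each $\bar R^i(x,\cdot)$ is injective on $B^i$. For any $K\ge2$ distinct types $x_l$ and distinct actions $b_l\in B^i$, with $b_{K+1}=b_1$, we have $\sum_l[\bar R^i(x_l,b_l)-\bar R^i(x_l,b_{l+1})]\ne0$.
- **(A2) Threat.** There is a profile $\underline a$ such that, for every $i$, $\underline a^i$ is the unique best reply of every type to $\underline a^{-i}$, and $r^i(\underline a)<v^{*i}$.
- **(A3) Rewards.** For every $i$, $\max_ar^i(a)>v^{*i}$. The points $r(a)$ affinely span $\mathbb R^N$.

Call $\gamma^*$ *separating* if every $\gamma^{*i}$ is injective. Call it *imitation-proof* if $\gamma^{*i}(x)$ maximizes $\bar R^i(x,\cdot)$ over $B^i$ for all $i$ and $x$.

**Lemma 8.** *Assume (A1).*

*(i) For small $\zeta$, $k(\lambda)=\lambda\cdot\bar r(\gamma^*)$.*

*(ii) There are payments $t^i:B^i\to\mathbb R$ such that $\gamma^{*i}(x)$ is the unique maximizer of $\bar R^i(x,\cdot)+t^i$ for every $x$.*

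*(iii) Suppose two types of agent $s$ play $b_0$ under $\gamma^*$. Then there are payments $\hat t^s$ and, for each $b\in B^s\setminus\{b_0\}$, a type $y_b$ with $\gamma^{*s}(y_b)\ne b$, with the following property. The optimal type–action pairs for $\bar R^s+\hat t^s$ are exactly the pairs $(x,\gamma^{*s}(x))$ and $(y_b,b)$, and they form a spanning tree on $\mathcal X^s\cup B^s$.*

*Proof.* (i) All beliefs are within $\zeta$ of $\nu$. By Lemma 1, the team's optimal continuation value varies by $O(\zeta)$ across them, uniformly in the horizon. The static maximizer is unique, so it is optimal in every period.

(ii) Let $t^i(b)$ be the expectation of $\sum_{j\ne i}\lambda_jR^j/\lambda_i$ when $i$ plays $b$ and the others follow $\gamma^*$. The claim follows from uniqueness of $\gamma^*$.

(iii) Start from $t^s$ and mark $b_0$. Raise the payments of all unmarked actions equally, until a type whose own action is marked becomes indifferent to an unmarked action $b$. Call that type $y_b$, mark $b$, and repeat. Every type's own action stays optimal, and earlier indifferences persist. The listed pairs form a spanning tree. A further optimal pair would close a cycle with zero alternating sum, which (A1) excludes. ∎

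### B. Dichotomy

**Theorem 9.** *Assume private values and (A1)–(A3). There is $\zeta_0>0$ such that the following holds for $\zeta_0$-close games.*

*(a) Suppose $\gamma^*$ is not separating, or is imitation-proof. Then for each prior and almost every kernel, SPBE exist for all $\delta$ close to $1$, and the supremum of $\lambda\cdot u$ over their payoffs $u$ tends to the team optimum $k(\lambda)$.*

*(b) Suppose $\gamma^*$ is separating and not imitation-proof. Then there are $\varepsilon_0>0$ and $\delta_0<1$ such that, for every prior and kernel and every $\delta\ge\delta_0$, every SPBE payoff $u$ satisfies $\lambda\cdot u\le k(\lambda)-\varepsilon_0$.*

*Proof.* In Parts 1 and 2, an action prescribed to no type triggers $\underline a$ forever. The value of this continuation has span at most $D^i$, so an action affects its expectation by $O(\zeta)$. By (A2) it is an equilibrium for small $\zeta$.

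*Part 1: $\gamma^*$ is imitation-proof.* Play $\gamma^*$ until the trigger. The joint type chain has rows within $N\zeta$ of $\nu$. So its value function has bounded span, and a switch within $B^i$ changes the continuation value by $O(\zeta)$. By (A1) the switch causes a fixed current loss. Other deviations are deterred for large $\delta$, since $\bar r^i(\gamma^*)>\bar r^i(\underline a)$.

No letter after the triggering period is revealing. So any agent's record contains a profile outside $\prod_iB^i$ exactly when the trigger has occurred. By Lemma 4 the equilibrium is structured. Its payoff tends to $\bar r(\gamma^*)$.

*Part 2: $\gamma^{*s}$ is not injective.* Modify $\gamma^*$ by letting each type $y_b$ of Lemma 8 play $b$ with a small rational probability $\sigma$. Call the result $\hat\gamma$. Every action of $B^s$ is now played by at least two types. We build a PBE that uses only $\hat\gamma$ and constant profiles. No letter of $s$ is then ever revealing. By Lemma 4 the belief determines the whole history, so this PBE is structured. The difficulty is that the types $y_b$ must be exactly indifferent.

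*Step 1: payments for a given schedule.* A *schedule* assigns $\hat\gamma$ or a constant profile to each history before the trigger. Let $r_h$ be the expected reward vector at $h$ under $\pi_h$. We seek functions $z_h^i$ on types and payments $t_h^i$ on prescribed actions, with mean zero under $\pi_h^i$ and $p_h^i$ respectively. Given the $z_{ha}$, put

$$
E_h^i(x,a^i)=\sum_{a^{-i}}p_h^{-i}(a^{-i})\big[R^i(x,a)+\delta(Q_a^iz_{ha}^i)(x)\big].
$$

At a constant profile, let $t_h=0$. At $\hat\gamma$, let $t_h^i$ be $t^i$ minus its mean for $i\ne s$. Let $t_h^s$ be the mean-zero vector that makes each $y_b$ indifferent, under $E_h^s+t_h^s$, between $b$ and $\gamma^{*s}(y_b)$. The tree structure makes this vector unique and linear in $E_h^s$, with bounded coefficients. Finally put

$$
z_h^i(x)=E_h^i(x,b)+t_h^i(b)-r_h^i,\quad\text{for any }b\text{ prescribed to }x.\tag{11}
$$

By Bayes' rule, $z_h^i$ has mean zero.

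Since $z_{ha}^i$ has mean zero under $\pi_{ha}^i$, we have $\|Q_a^iz_{ha}^i\|_\infty\le4\zeta\|z_{ha}^i\|_\infty$. So for small $\zeta$, the map from $(z_{ha})_a$ to $(z_h,t_h)$ has Lipschitz constant at most $1/4$. Every schedule therefore has a unique bounded solution, with a bound independent of the schedule and of $\delta$. Setting $z=0$ at some depth changes the solution $l$ periods earlier by $O(4^{-l})$.

Where $\hat\gamma$ is played, $E_h^i=\bar R^i+O(\zeta+\sigma)$. Also $t_h^s=\hat t^s+O(\zeta+\sigma)$, up to a constant. By Lemma 8, for small $\zeta$ and $\sigma$ the actions prescribed to $x$ are exactly the maximizers of $E_h^i(x,\cdot)+t_h^i$ on $B^i$.

*Step 2: promises.* By (A3), the convex hull of $\bar r(\hat\gamma)$ and the points $\bar r(a)$ has an interior. Take $v$ near $\bar r(\hat\gamma)$ and a small $\varepsilon$ such that this hull contains the ball of radius $3\varepsilon$ around $v$.

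To a unit vector $n$, assign a profile $a$ with $n\cdot\bar r(a)\ge n\cdot v+3\varepsilon$ if there is one. Otherwise assign $\hat\gamma$, which then satisfies the same inequality. By (A2) and (A3), a constant profile is assigned near each $\pm\mathbf e_i$. So there is $\chi>0$ such that, whenever $\hat\gamma$ is assigned, two coordinates $n_j,n_{j'}$ have absolute value at least $\chi$.

Divide time into segments of a fixed length $T$. Each segment has a direction $n$, to be chosen in Step 3, and repeats the prescription assigned to $n$. Let $y(h)$ be the conditional expectation, given $h$, of the sum of $n\cdot r_{h'}$ over the histories $h'$ of the segment. Fix $T$ so large that $y\ge T(n\cdot v+2\varepsilon)$ at the start of every segment, for every belief.

Define $\xi_h(a)\in\mathbb R^N$ as follows. In a constant segment it is zero. Otherwise let
$$\Psi(a)=y(ha)-y(h)-\sum_in_it_h^i(a^i),$$
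which has mean zero. Start from $\xi_h^i=t_h^i(a^i)$. Add $(\Psi-\mathbb E[\Psi\mid a^j])/n_j$ to coordinate $j$, and $\mathbb E[\Psi\mid a^j]/n_{j'}$ to coordinate $j'$. Actions are independent given $h$, so

$$
\mathbb E[\xi_h^i\mid a^i]=t_h^i(a^i),\qquad n\cdot\xi_h(a)=y(ha)-y(h).\tag{12}
$$

Define promises by

$$
W_\emptyset=\frac{v}{1-\delta},\qquad \delta W_{ha}=W_h-r_h+\xi_h(a).\tag{13}
$$

*Step 3: directions.* The promise $W_h$ depends on the future schedule through the payments, so we steer with an estimate. Suppose the schedule is fixed before some depth at which segments start. Compute $\hat W_h$ at that depth from (11)–(13), with $z=0$ there. Let $n$ be the direction of $(1-\delta)\hat W_h-v$, or a fixed unit vector if this is zero. This defines an infinite schedule by induction.

Let $W$ be the true promises for that schedule. For $\delta\ge1/2$,

$$
\|W_h-\hat W_h\|\le\sum_{l\ge1}\delta^{-l}O(4^{-l})=O(1).\tag{14}
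$$

From here to the end of Part 2, constants may depend on everything except $\delta$ and $h$.

Let $w$ and $w'$ be the values of $(1-\delta)W$ at consecutive segment starts, with $\|w-v\|\le\varepsilon$. By (12), the sum of $n\cdot(\xi-r)$ over the segment equals minus the initial value of $y$, on every path. Hence

$$
\|w'-w\|=O(1-\delta),\qquad n\cdot(w'-w)\le-(1-\delta)T\varepsilon+O\big((1-\delta)^2\big).
$$

If $\|w-v\|\ge\varepsilon/2$, then by (14) $n$ is within $O(1-\delta)$ of the direction of $w-v$. As in Lemma 5, it follows that $\|w'-v\|\le\varepsilon$ for $\delta$ close to $1$. So $W$ is bounded.

*Step 4: verification.* Put $U^i(h,x)=W_h^i+z_h^i(x)$. With this continuation, (12) and (13) show that an action $b$ that is prescribed to some type gives type $x$ the value

$$
W_h^i-r_h^i+E_h^i(x,b)+t_h^i(b).
$$

By (11) and Step 1, this equals $U^i(h,x)$ if $b$ is prescribed to $x$, and is smaller otherwise. Since $U$ is bounded, it is the true value. Any other action yields $\bar r^i(\underline a)/(1-\delta)+O(1)$. This is less than $U^i(h,x)$ for large $\delta$, because $v^i-\varepsilon>\bar r^i(\underline a)$.

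Thus $v$ is an SPBE payoff for all $\delta$ close to $1$. We may take $v$ arbitrarily close to $\bar r(\gamma^*)$. Lemmas 2 and 8(i) now give (a).

*Part 3: proof of (b).* Suppose (b) fails. Then there is a sequence of games and SPBE with $\zeta\to0$, $\delta\to1$ and $\lambda\cdot u\ge\lambda\cdot v^*-o(1)$. All limits below are along this sequence. Write $\langle Z\rangle=(1-\delta)\sum_t\delta^{t-1}\mathbb EZ_t$, and let $\mathbb E_t$ denote expectation given the public history.

Let $e_t$ be the largest probability with which any type departs from $\gamma^*$ in period $t$. Since $\gamma^*$ is the unique maximizer, the expected weighted reward in that period is at most $\lambda\cdot v^*-ce_t+O(\zeta)$, for a fixed $c>0$. Hence $\langle e\rangle\to0$.

Say agent $1$ has a type that prefers another type's action under $\gamma^*$. Put

$$
\Phi_t=\sum_x\pi_t^1(x)V^1(\pi_t,x)-\frac{v^{*1}}{1-\delta}.
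$$

This is a fixed function of $\pi_t$. We show first that $\Phi$ can seldom move away from any given level, and then that it often must.

We have $\Phi_t=\rho_t+\delta\mathbb E_t\Phi_{t+1}$, where $|\rho_t|=O(e_t+\zeta)$. So $(1-\delta)|\Phi_1|\le\langle|\rho|\rangle\to0$. By Cauchy–Schwarz,

$$
(1-\delta)\langle|\Phi|\rangle\le(1-\delta)^2\sum_tt\,\delta^{t-1}\mathbb E|\rho_t|\le\sqrt{2\langle\rho^2\rangle}\to0.
$$

The drift $\Delta_t=\mathbb E_t\Phi_{t+1}-\Phi_t$ equals $((1-\delta)\Phi_t-\rho_t)/\delta$, so $\langle|\Delta|\rangle\to0$.

For a real number $y$, put $A_t=\mathbb E_t|\Phi_{t+1}-y|-|\Phi_t-y|$. Jensen's inequality gives $A_t\ge-|\Delta_t|$. Summation by parts, applied to $\mathbb E|\Phi_t-y|-|y|$, gives

$$
\langle A\rangle\le(1-\delta)\big(\delta^{-1}\langle|\Phi|\rangle+|\Phi_1|\big).
$$

Therefore, uniformly in $y$,

$$
\big\langle\mathbf 1\{\Phi_t=y\}\,\mathbb E_t|\Phi_{t+1}-\Phi_t|\big\rangle\le\langle A\rangle+\langle|\Delta|\rangle\le o(1).\tag{15}
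$$

Call period $t$ *good* if $e_t\le e_0$, where $e_0$ is a small constant. The other periods have total weight $o(1)$. In a good period, each action in each $B^i$ has probability at least a fixed $c_0>0$. By (3), the value of action $b$ to type $x$ is

$$
\bar R^i(x,b)+\Xi_t^i(b)+O(e_0+\zeta),\tag{16}
$$

where
$$\Xi_t^i(b)=\delta\,\mathbb E_t\Big[\sum_{x'}\pi_{t+1}^i(x')V^i(\pi_{t+1},x')\ \Big|\ a_t^i=b\Big]$$
does not depend on $x$. This has two consequences.

First, the tempted type of agent $1$ plays its own action with positive probability. So $\Xi_t^1$ differs by a fixed positive amount between two actions of $B^1$. Both actions have probability at least $c_0$. Thus, for a fixed $c_1>0$,

$$
\mathbb E_t|\Phi_{t+1}-\Phi_t|\ge c_1\quad\text{in every good period.}\tag{17}
$$

Second, each agent $i$ has a type $x$ that is the only one to play $\gamma^{*i}(x)$. This is a cyclic monotonicity argument [18]. If there were no such type, there would be a cycle of at least two types, each playing the next type's action with positive probability. Sum their optimality conditions (16). The $\Xi$ terms cancel, so the total gain in $\bar R^i$ around the cycle is at least $-O(e_0+\zeta)$. The payments of Lemma 8(ii) cancel around the cycle as well. Since $\gamma^{*i}$ is injective, that lemma bounds the total gain by a negative constant. For small $e_0$ this is a contradiction.

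So in a good period, with probability at least $c_0^N$, every agent's action reveals its type. The next belief then lies in

$$
\big\{\big(Q^i(\cdot\mid x^i,\gamma^*(x))\big)_i:x\in\textstyle\prod_i\mathcal X^i\big\},
$$

a set whose size is bounded along the sequence. Hence some belief $\pi$ in this set satisfies
$$\langle\mathbf 1\{\pi_t=\pi,\ t\text{ good}\}\rangle\ge c_2,$$
for a fixed $c_2>0$. Take $y$ to be the value of $\Phi$ at $\pi$. By (17), the left side of (15) is at least $c_1c_2$. This contradiction proves (b). ∎

*Remark.* In case (b), apply Part 2 with $\hat\gamma=\gamma^*$ and the payments $t^i$ for every agent. This gives unrestricted PBE whose payoffs approach the team optimum. The loss in (b) is therefore caused by the restriction to structured strategies.

## VI. A Public Goods Example

Take two agents with the rewards of the example in [1]. An agent with cost $x^i$ receives $1-x^i$ if it contributes. If it does not, it receives $1$ when the other contributes and $0$ otherwise. Unlike in [1], costs change over time. Let $\nu^i$ give probability $0.2$ to the cost $1.2$ and $0.8$ to the cost $3$, and weight the agents equally.

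A high-cost agent should never contribute, since the good is worth $2$ in total. Total reward is $0.24$ if both low-cost types contribute, $0.16$ if only one does, and $0$ if neither does. So $\gamma^*$ asks an agent to contribute exactly when its cost is low, and $v^*=(0.12,0.12)$.

We have $\bar R^i(x,1)-\bar R^i(x,0)=0.8-x$, which gives (A1). Condition (A2) holds with $\underline a=(0,0)$. The constant profiles give payoffs that include $(0,0)$, $(1,-1.64)$ and $(-1.64,1)$, so (A3) holds.

The rule $\gamma^*$ is separating, and the low-cost type would rather not contribute. By Theorem 9(b), for all weakly persistent kernels and all large $\delta$, SPBE stay a fixed distance below the team optimum. Unrestricted PBE approach it.

Now replace agent $1$'s cost $3$ by two equally likely costs, $2.9$ and $3.1$. The optimal rule and $v^*$ are unchanged, and (A1)–(A3) still hold. But $\gamma^*$ now pools two types. By Theorem 9(a), for almost every weakly persistent kernel, SPBE approach the team optimum. In these equilibria the type with cost $2.9$ contributes with a small probability. Neither action of agent $1$ then identifies its type, and the belief keeps the record of who has contributed.

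The null set of kernels cannot be dropped. If every row of $Q^i$ equals $\nu^i$, the next belief does not depend on the actions. Agents in an SPBE are then myopic, and nobody contributes.

## VII. Conclusion

For patient agents with private values and positive kernels, the performance of SPBE depends on whether the belief can go on recording the past. For almost every action-dependent kernel, one agent with finely distributed, well-mixing types is enough to bring SPBE close to every limit Nash payoff above the pure stationary minmax, provided $\mathcal K$ contains a ball that is large relative to $\Lambda$. Under weak persistence and (A1)–(A3), and for almost every kernel, a loss occurs exactly when efficient play reveals all types and requires incentives to do so.

Our equilibria read the history from the exact value of the belief, and we claim no continuity of $\theta$ or $V$. Four cases remain open: static types, interdependent values, action-independent kernels with $\ell^i\equiv1$, and an exact dichotomy under strong persistence.
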